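# Backpropagation Is Gradient Independence up to $\sqrt n$ Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient independence assumption (GIA) replaces each transposed weight matrix in backpropagation by an independent copy. It gives the correct infinite-width Neural Tangent Kernel (NTK) when the readout is centered and independent. We determine how far it is from being literally true at a large finite width $n$.

For any architecture built from Gaussian matrices and coordinatewise nonlinearities, we couple backpropagation with its GIA version. With probability tending to one, the two have *exactly* the same activations, outputs and finite-width NTK. Outside an arbitrarily slowly growing set of neurons, their gradients are *exactly* equal up to sign. Changing $k_n$ neurons suffices if and only if $k_n/\sqrt n\to\infty$.

We also compute the limiting total variation distance when a fraction of the signs is revealed. Finally, we correct GIA for signed quantities such as input gradients, where it can fail at leading order. We assume neither smoothness nor nonsingular limiting kernels.

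## 1 Introduction

Yang [Y20a] justified GIA under a condition called *Simple GIA Check*: the readout weights are centered, independent of the other parameters, and not used inside the network. Under this condition two facts hold together.

- **Limit.** Every polynomially bounded average over neurons has the same infinite-width limit under backpropagation as under GIA. In particular, so does the NTK.
- **Adjoint.** If the forward pass computes $Wx$ and the backward pass computes $W^\top u$, then backpropagation satisfies
$$u^\top(Wx)=(W^\top u)^\top x. \tag{1}$$
GIA violates this identity, so anyone who sees all the vectors can tell the two computations apart.

There is a wide gap between agreement of averages and equality in law. We ask:

> *Short of checking (1), can any experiment tell backpropagation from GIA? How much of one computation must be changed to obtain the other?*

**Our contributions.** We answer both questions for every network that passes Simple GIA Check and whose forward and backward passes are expressible in the language NETSOR⊤ of [Y20a] (Definition 2.1). This includes MLPs, RNNs, GRUs, LSTMs, convolutions, skip connections, pooling, and batch normalization with $\epsilon>0$.

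1. We compute the likelihood ratio between correlated and independent backward weights exactly, at every width (Theorem 7.1). It depends only on the two sides of the identities (1), suitably normalized.
2. We show that a GIA sample becomes a true sample after about $\sqrt n$ sign flips and the adjustment of a few more neurons. The activations, outputs and NTK do not change. The order $\sqrt n$ is optimal (Theorem 7.2).
3. We find the limiting total variation distance when the signs of $tn$ neurons are revealed. It lies strictly between $0$ and $1$ for $0<t<1$, and it depends on the architecture only through the spectrum of one finite matrix (Theorem 7.3).

## 2 Background

All functions are measurable. The *slice* $\alpha$ of a list of vectors in $\mathbb R^n$ is the list of their $\alpha$th coordinates. We also call $\alpha$ a *neuron*, although a slice runs through all layers, inputs and time steps.

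**Definition 2.1.** A *backpropagation program* is a fixed finite computation with independent $n\times n$ matrices $W$ having iid $\mathcal N(0,1/n)$ entries.

- Its *forward vectors* start from initial vectors with iid Gaussian slices, independent of the matrices. They are generated by polynomially bounded coordinatewise maps and by $x\mapsto Wx$.
- Its *backward vectors* start from readout vectors $v$ with iid centered Gaussian slices, independent of everything above. They are generated by $u\mapsto W^\top u$ and by sums $\sum_i h^i\odot u^i$, with $h^i$ forward and $u^i$ backward.

An *output* is a scalar $v^\top x/\sqrt n$ with $x$ forward. We count its summand $v\odot x$ among the backward vectors.

These are the BP-like programs that backpropagation produces [Y20a, Remark A.4], with gradients scaled by $\sqrt n$. Matrices may be reused, and any fixed number of network inputs is allowed. Other weight variances can be absorbed into the nonlinearities.

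Let $P$ be the law of all the vectors. In the *GIA execution*, with law $Q$, each $W^\top$ is replaced by $\tilde W^\top$, where $\tilde W$ is one independent copy of $W$ used throughout. We suppress $n$ from the notation.

Write $g_\alpha$ and $d_\alpha$ for the slices of the forward and backward vectors, and let
$$D=\frac1n\sum_{\alpha=1}^n d_\alpha d_\alpha^\top$$
be the Gram matrix of the backward vectors. The finite-width NTK is a function of the forward pass and $D$ [Y20a, §6.1].

We use one result about tensor programs. It applies to the GIA execution, where $\tilde W^\top$ is simply another independent matrix.

**Theorem 2.2** (Master Theorem, case without transposes; [Y20a, Theorem 7.2], [Y20b, Theorem 2.10]). *Let $h^1,\dots,h^k$ be generated as the forward vectors of Definition 2.1. For every polynomially bounded $\psi$,*
$$\frac1n\sum_\alpha\psi(h^1_\alpha,\dots,h^k_\alpha)\xrightarrow{\rm a.s.}\mathbb E\,\psi(Z^{h^1},\dots,Z^{h^k}).$$
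*The variables $Z$ of the initial vectors have the law of their slices, and $Z^{\phi(x,\dots)}=\phi(Z^x,\dots)$. For each $W$, the $Z^{Wx}$ form a centered Gaussian family with covariances $\mathbb E Z^xZ^{x'}$. These families are independent of each other and of the initial variables.*

We write $p_\Sigma$ for the density of $\mathcal N(0,\Sigma)$, with $p_s=p_{sI}$ and $p=p_1$. The norm $\|\mu\|$ is the total mass of $|\mu|$, and $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|$.

## 3 Related Works

GIA arose in the study of signal propagation [SGGS17, YS17]. The GIA execution is also feedback alignment [LCTA16] at initialization. Yang [Y19, Y20a] proved that it gives the right limits of averages. In [Y20b] he treated programs where it does not, and explained the leading-order correction through (1).

The closest exact result is due to Hanin and Nica [HN20, Proposition 2]. For a ReLU MLP on a single input, they show that the Jacobian has, up to random signs, the law of a product of independent matrices and Bernoulli masks. That identity holds at every width. It does not retain the forward activations, and it uses both the ReLU and the absence of weight sharing.

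Finite-width results for general architectures are recent. Mosig García [M26], extending [AMT26], proves the Wasserstein rate $n^{-1/2}$ for forward and backward passes. He assumes invertible limiting Gram matrices and activations with bounded Lipschitz derivatives, which excludes ReLU. Reeves [R25] couples Lipschitz first-order methods to a conditionally Gaussian process within Euclidean distance $O(1)$. Wen et al. [WBGMW26] prove a central limit theorem for the scalars of smooth programs, including the effect of transposes on their fluctuations.

These results compare a network with its limit, approximately or weakly. Ours compare two finite-width computations in total variation, and they give exact equality of the kernels and of nearly all coordinates. We do not give a rate for the failure probability.

We borrow several techniques. Gaussian conditioning comes from [B14, BM11], and likelihood ratios for adaptive matrix-vector queries appear in [SER18]. We adapt Stone's local limit argument [S65] and Marton's coupling [M86]. Theorem 7.3 is in the spirit of Diaconis and Freedman [DF88], who studied a fraction of an iid sample conditioned on its sum.

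## 4 Warmup: A Two-Hidden-Layer Perceptron

Take a scalar input $\xi$, the activation $\phi(z)=z^2$, and independent standard Gaussian vectors $w^1,v$. Set
$$h^1=\xi w^1,\quad x^1=\phi(h^1),\quad h^2=Wx^1,\quad f(\xi)=v^\top\phi(h^2)/\sqrt n .$$
Unlike the counterexample of [Y20a, §6.3], this network passes Simple GIA Check. Its backward pass is $dh^2=2h^2\odot v$ and $dx^1=W^\top dh^2$. At $\xi=1$,
$$f'(1)=2\,dx^{1\top}x^1/\sqrt n .$$
Under GIA, the right side tends to a Gaussian of variance $4\cdot12\cdot3=144$. In truth (1) gives $f'(1)=2\,dh^{2\top}h^2/\sqrt n=4f(1)$, which has limiting variance $16\cdot27=432$. So GIA gets the law of the input gradient wrong.

The discrepancy is nevertheless cheap to repair. Under GIA, the defect
$$\sum_\alpha\big(dh^2_\alpha h^2_\alpha-dx^1_\alpha x^1_\alpha\big)$$
has size $\sqrt n$. Replacing $d_\alpha$ by $-d_\alpha$ negates one summand and leaves the NTK unchanged. We may therefore hope to remove most of the defect with about $\sqrt n$ flips, and the rest by adjusting a few slices.

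## 5 Any Architecture? The Issues and the Proposal

**Q1: Is (1) the only trace of the transposes?** With weight sharing, $W$ and $W^\top$ interact along many paths. Repairing (1) might still leave the wrong law.

**Q2: Can we flip gradients one neuron at a time?** Each backward vector feeds into dense matrix multiplications, so a local change seems to spread everywhere.

**Q3: What replaces GIA for quantities that depend on the signs?**

**A1: Yes.** The forward pass reveals some columns of $W$ and the backward pass reveals some rows, in adaptively chosen bases. The two overlap in a block of bounded size, and that block carries the whole likelihood ratio.

**A2: Yes.** We couple the vectors and integrate out the matrices. The resulting GIA density depends on the backward pass only through $D$. Hence the signs of the $n$ slices are independent fair coins.

**A3: A finite linear correction.** It is given by formula (3) below.

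## 6 Strategy for Comparing Backpropagation with GIA

### 6.1 The Adjoint Identities

For each $W$, apply Gram–Schmidt to the vectors multiplied by $W$, in order of use and with the limiting inner product $\mathbb E Z^xZ^{x'}$. Discard zero residuals and call the result $x^{W,1},\dots,x^{W,r_W}$. Doing the same for $W^\top$ gives $u^{W,1},\dots,u^{W,s_W}$. Let $y^{W,i}=Wx^{W,i}$. Let $z^{W,j}=W^\top u^{W,j}$, or $\tilde W^\top u^{W,j}$ under GIA.

There are $K=\sum_Wr_Ws_W$ triples $(W,i,j)$. For each one, set
$$a^{W,i,j}=u^{W,j}\odot y^{W,i},\qquad b^{W,i,j}=z^{W,j}\odot x^{W,i}.$$
The identities (1) say that $\sum_\alpha a_\alpha=\sum_\alpha b_\alpha$ in $\mathbb R^K$. We assume $K\ge1$ throughout. Define
$$T=\mathbb E\,Z^aZ^{b\top},\qquad \Omega=(I-T)^{-1}\big(\mathbb E\,Z^aZ^{a\top}-TT^\top\big)(I-T)^{-\top}. \tag{2}$$
Appendix A shows that $T$ is nilpotent and that $\Omega$ is positive semidefinite. For a backward vector $u$, define its *corrected version* by
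$$u^*_\alpha=u_\alpha+\mathbb E[Z^uZ^b]^\top(I-T)^{-1}(a_\alpha-b_\alpha). \tag{3}$$
All the coefficients are Gaussian integrals given by Theorem 2.2.

### 6.2 Rules for Using GIA at Finite Width

> **Box 1.** The following hold up to $o(1)$ in total variation.
>
> 1. **(Unsigned)** GIA gives the correct joint law of the forward pass, the outputs, $D$, and the slices $\pm d_\alpha$ of all but a slowly growing number of neurons.
> 2. **(Signed)** The true law of $\sum_\alpha u_\alpha/\sqrt n$ is the GIA law of $\sum_\alpha u^*_\alpha/\sqrt n$.

In the warmup, $K=1$, $T=0$ and $\Omega=3$. Rule 2 replaces $b$ by $a$, which restores the missing factor $3$ in the variance.

**Example: deep ReLU MLP.** Take $L$ hidden layers, no biases and one nonzero input. There is one identity for each of $W^2,\dots,W^L$, so $K=L-1$. Since $h\phi'(h)=\phi(h)$, we have $a^l=b^{l+1}$ for $l<L$. The last variable $Z^{a^L}$ has unit variance and is orthogonal to $Z^b$. Thus $T$ is a shift and $\Omega$ is the all-ones matrix, with spectrum $(K,0,\dots,0)$.

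## 7 Main Theorems

The first theorem needs no coordinatewise structure. Let each pair $(W,\tilde W)$ be jointly Gaussian, with correlation $\rho\in(-1,1)$ between corresponding entries and independence otherwise. Consider any algorithm making a fixed finite sequence of queries $x\mapsto Wx$ and $u\mapsto\tilde W^\top u$. Each query vector may depend on the earlier answers and on an independent seed. Let $P^\rho$ be the joint law of the seed and the answers.

**Theorem 7.1** (Exact likelihood ratio). *Let the columns of $\hat X_W$ and $\hat U_W$ be orthonormal bases for the spans of the queries to $W$ and to $\tilde W^\top$. Let $\hat a$ list the entries of all the matrices $\sqrt n\,\hat U_W^\top W\hat X_W$, and let $\hat b$ list those of $\sqrt n\,\hat U_W^\top\tilde W\hat X_W$. Then, for every $n$,*
$$\frac{dP^\rho}{dP^0}=\frac{p_{1-\rho^2}(\hat b-\rho\hat a)}{p(\hat b)} .$$

The right side is the Mehler kernel. For a backpropagation program, $P^0=Q$, while $P$ is the singular limit $\rho\uparrow1$. We now fix such a program and mark the GIA execution with tildes.

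**Theorem 7.2** (Coupling up to signs). *Let $m_n\to\infty$ and $k_n/\sqrt n\to\infty$. There are couplings of $P$ and $Q$ under which, with probability tending to one:*

1. *the forward vectors coincide, and $D=\tilde D$;*
2. *$\sum_\alpha u_\alpha=\sum_\alpha\tilde u^*_\alpha$ for every backward vector $u$, and in particular the outputs coincide;*
3. *$d_\alpha=\pm\tilde d_\alpha$ for every $\alpha>m_n$, with at most $k_n$ minus signs.*

*Conversely, suppose some couplings make $(g_\alpha,d_\alpha)=(\tilde g_\alpha,\tilde d_\alpha)$ for all but $k_n$ indices, with probability tending to one. Then $k_n/\sqrt n\to\infty$.*

Next we reveal some of the signs. For disjoint deterministic sets $S,H\subseteq[n]$, consider the observation
$$\mathcal O_{S,H}=\Big((g_\alpha)_{\alpha\le n},\ D,\ (d_\alpha)_{\alpha\in S},\ (d_\alpha d_\alpha^\top)_{\alpha\notin H}\Big).$$
Backward slices in $S$ are seen in full, those in $H$ are hidden, and the others are seen up to sign.

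**Theorem 7.3** (Limiting distance). *Let $|S|/n\to t\in[0,1)$ and $|H|\to\infty$. Let $\lambda_1,\dots,\lambda_K$ be the eigenvalues of $\Omega$. The total variation distance between the laws of $\mathcal O_{S,H}$ under $P$ and $Q$ converges to*
$$\Delta(t)=\mathrm{TV}\left(\bigotimes_{k=1}^K\mathcal N\!\left(0,\begin{pmatrix}1&t\sqrt{\lambda_k}\\ t\sqrt{\lambda_k}&1-t+t\lambda_k\end{pmatrix}\right),\ \mathcal N(0,I_{2K})\right).$$
*We have $\Delta(0)=0$, and $0<\Delta(t)<1$ for $0<t<1$. If instead $|S|/n\to1$, the distance tends to $1$.*

For the ReLU example, the relative entropy of these two Gaussian laws is $-\frac12[K\log(1-t)+\log(1+tK)]$. Hence $\Delta\to0$ as $tK\to0$. As $tK\to\infty$, the variance $1-t+tK$ diverges and $\Delta\to1$. So the fraction of signs needed to detect backpropagation is of order $1/L$.

Items 1 and 2 of Theorem 7.2 give the following.

**Corollary 7.4.** *On any fixed finite set of inputs, the joint laws of the activations, outputs and finite-width NTK under backpropagation and under GIA are at total variation distance $o(1)$.*

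The same then holds for every function of these data, even one that depends on $n$. Examples are the NTK's fluctuations at any scale, its rank and condition number, and the entire training trajectory of the linearized network on those inputs.

**Remark 7.5** (Some slices must be exceptional). Item 3 fails with $m_n=0$. Under $P$, there is a choice of signs with $\sum_\alpha\pm(a_\alpha-b_\alpha)=0$. Under $Q$, each of these $2^n$ sums is, with probability tending to one, a nonzero linear function of variables having a density (Appendix A). So none of them vanishes.

**Scope.** Theorem 7.1 also covers layer normalization, attention, and finitely many gradient steps. Theorems 7.2 and 7.3 are proved only for Definition 2.1. They exclude layer normalization and attention, whose backward passes feed signed averages back into every coordinate.

**Guide to the Appendix.** Appendix A puts programs in normal form and describes the GIA law. Appendix B proves three probabilistic tools. Appendix C proves the theorems.

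## 8 Conclusion

Under Simple GIA Check, gradient independence is correct in a much stronger sense than agreement of limits. It reproduces the finite-width NTK and the gradient magnitudes in total variation. What it misses is a fixed number of signed sums, which formula (3) corrects and about $\sqrt n$ sign flips repair. It remains open how large the number of inputs or the depth can be, relative to $n$, before this description fails.

## Appendix A. Programs in Normal Form

### A.1 The Normal Form and Its GIA Law

As in [Y20a], the *G-vars* are the initial vectors and the outputs of matrix multiplications. First express the initial vectors through a minimal family with standard Gaussian slices, separately for the forward and backward parts.

Then treat the multiplications in order. Write the input of each as a function of the G-vars retained so far, and perform the Gram–Schmidt step of §6.1. If the residual is nonzero in $L^2$, multiply the normalized residual and recover the original product by linearity. Otherwise, delete the multiplication and use the corresponding combination of earlier products.

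The result is the *normal form*. Let $\gamma_\alpha$ and $\zeta_\alpha$ be the slices of its forward and backward G-vars. By Theorem 2.2, their limit variable $(\gamma,\zeta)$ is standard Gaussian. Expectations of functions of a slice will refer to this law, and $\psi_\alpha$ means $\psi(\gamma_\alpha,\zeta_\alpha)$.

Each forward vector is a polynomially bounded function of $\gamma$. Each backward vector is a *linear feature*, meaning a function $\eta(\gamma)^\top\zeta$ with $\eta$ polynomially bounded.

Let $\Lambda_W$ and $\Gamma_W$ be the empirical Gram matrices, normalized by $n$, of the $x^{W,i}$ and of the $u^{W,j}$. Let $\mathcal E$ be the event that all of them are invertible.

**Lemma A.1.** *Let $|S|/n\to t\in[0,1]$, and let $\psi$ be polynomially bounded. Under $Q$, the normal form has these properties.*

- **(Q1)** *$n^{-1}\sum_{\alpha\in S}\psi_\alpha\to t\,\mathbb E\psi$ in probability. In particular, $\Lambda_W,\Gamma_W\to I$ and $Q(\mathcal E)\to1$.*
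- **(Q2)** *On $\mathcal E$, the slices $(\gamma_\alpha,\zeta_\alpha)_{\alpha\le n}$ have a density with respect to the iid standard Gaussian law. This density, like $\mathcal E$, depends only on the forward pass and $D$.*
- **(Q3)** *Any fixed number of slices converge in total variation to iid standard Gaussians.*
- **(Q4)** *If $\psi$ is vector-valued and odd in $\zeta$, then $n^{-1/2}\sum_{\alpha\in S}\psi_\alpha\Rightarrow\mathcal N(0,t\,\mathbb E\psi\psi^\top)$.*

*Proof.* For $S=[n]$, (Q1) is Theorem 2.2. In general the slices are exchangeable, so we may take $S$ uniformly random of the given size. Given the slices, the average then has mean $(|S|/n)\,n^{-1}\sum_\alpha\psi_\alpha$ and variance at most $n^{-2}\sum_\alpha\psi_\alpha^2\to0$.

Under $Q$ every matrix is used on one side only. Given the past, $y^{W,i}$ therefore has independent coordinates. The law of $y^{W,i}_\alpha$ is that of coordinate $i$ of $\mathcal N(0,\Lambda_W)$, given that the earlier coordinates are $y^{W,1}_\alpha,\dots,y^{W,i-1}_\alpha$. This law involves only the leading $i\times i$ block of $\Lambda_W$, which the past determines. The same holds for $z^{W,j}$ and $\Gamma_W$.

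Multiplying the conditional densities gives, on $\mathcal E$, the Lebesgue density
$$\prod_\alpha\Big[p(\text{initial slice }\alpha)\prod_W p_{\Lambda_W}(y^W_\alpha)\,p_{\Gamma_W}(z^W_\alpha)\Big]. \tag{4}$$
Backward vectors enter (4) only through their inner products. This proves (Q2).

In each conditional law above, the regression coefficients tend to $0$ and the variance tends to $1$ in probability. The earlier coordinates of a fixed set of slices are tight by induction. So the conditional law of their next coordinates tends to the standard Gaussian law in total variation, in probability. This proves (Q3).

By (Q2), on $\mathcal E$ the signs of the $\zeta_\alpha$ are iid uniform, given the forward pass and all $\zeta_\alpha\zeta_\alpha^\top$. Lyapunov's theorem and (Q1) give (Q4). ∎

**Null sets.** Suppose two functions are polynomial in $\zeta$ and agree almost everywhere. Then they agree for all $\zeta$ whenever $\gamma$ lies outside a null set. By the forward part of (4), almost surely no $\gamma_\alpha$ lies in that set when the $\Lambda_W$ are invertible. The forward law is the same under $P$ and $Q$. Hence, in both executions, such an identity holds at every slice with probability tending to one.

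In particular, with probability tending to one, the deleted products are recovered correctly. On that event $g_\alpha$ and $\gamma_\alpha$ determine each other, and given $\gamma_\alpha$, the slices $d_\alpha$ and $\zeta_\alpha$ are linear functions of each other. It therefore suffices to prove Theorems 7.2 and 7.3 in normal form.

### A.2 Odd and Even Features

The $z^{W,j}$ are independent standard Gaussians, independent of $\gamma$, and the $x^{W,i}$ are orthonormal for each $W$. Hence $\mathbb E\,bb^\top=I$. The entry
$$T_{(W,i,j),(W',i',j')}=\mathbb E\,u^{W,j}y^{W,i}z^{W',j'}x^{W',i'}$$
vanishes unless $z^{W',j'}$ is computed strictly before $z^{W,j}$, since otherwise $z^{W',j'}$ is an independent centered factor. So $T$ is nilpotent, and $\det(I-\rho T)=1$ for all $\rho$.

Extend $b$ to an orthonormal basis
$$o=(b,w)\in\mathbb R^q$$
of the span of $b$, $a$ and all the backward vectors. The entries of $o$ are linear features. Write
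$$a=Tb+T'w,\qquad G=(I-T)^{-1}T'. \tag{5}$$
Then $\Omega=GG^\top$.

Since $\mathbb E(a-b)b^\top=T-I$, formula (3) gives $\mathbb E\,u^*b=0$. Thus **each $u^*$ is a linear combination of the entries of $w$**. For an output summand $u=v\odot x$ we have $\mathbb E\,ub=0$, so $u^*=u$.

Finally, let $e$ be an orthonormal basis for the span of the entries of $dd^\top-\mathbb E\,dd^\top$. For a fixed set $H$, the sums $\sum_He_\alpha$ and $\sum_Hd_\alpha d_\alpha^\top$ determine each other.

## Appendix B. Theoretical Tools

The first lemma shows that a bounded number of hidden slices smooth the odd sums, even when their contribution to $D$ is known.

**Lemma B.1.** *For every $\varepsilon>0$ there are an integer $m$ and a function $0\le\kappa\in C_c^\infty(\mathbb R^q)$, with $1-\varepsilon\le\int\kappa\le1$, such that the following holds for $m$ iid standard Gaussian slices. With probability at least $1-\varepsilon$, the conditional law of $\sum_{\alpha\le m}o_\alpha$, given $\gamma_1,\dots,\gamma_m$ and $\sum_{\alpha\le m}e_\alpha$, dominates $\kappa(y)\,dy$.*

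*Proof.* Write $\theta^\top e=\zeta^\top A_\theta(\gamma)\zeta+\text{const}$ with $A_\theta$ symmetric, and $\tau^\top o=\eta_\tau(\gamma)^\top\zeta$. Both $A_\theta$ and $\eta_\tau$ are linear in their subscripts. If $A_\theta=0$ almost surely, then $\theta^\top e$ is a centered constant, so $\theta=0$. Hence $V=\mathbb E\,\mathrm{Cov}(e\mid\gamma)$ is positive definite, because $\theta^\top V\theta=2\,\mathbb E\|A_\theta\|_F^2$. Also $\mathbb E|\eta_\tau|^2=|\tau|^2$, and $\mathrm{Cov}(e,o\mid\gamma)=0$ by parity.

Condition on an infinite iid sequence $(\gamma_\alpha)$. Let $\Phi_m(\theta,\tau)$ be the conditional characteristic function of
$$(E_m,Y_m)=m^{-1/2}\sum_{\alpha\le m}\big(e_\alpha-\mathbb E[e_\alpha\mid\gamma_\alpha],\ o_\alpha\big).$$
By the strong law and Lyapunov's theorem, almost surely $\Phi_m$ converges pointwise to the characteristic function of $\mathcal N(0,V\oplus I)$. We show that the convergence is dominated.

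Diagonalizing $A$ and computing one-dimensional Gaussian integrals gives
$$\big|\mathbb E_\zeta e^{i(\zeta^\top A\zeta+\eta^\top\zeta)}\big|\le(1+4\|A\|^2)^{-1/4}\exp\Big(-\frac{|\eta|^2}{2(1+4\|A\|^2)}\Big),$$
where $\|A\|$ is the operator norm. Call a block of indices *regular* if, for all $\theta$ and $\tau$,
$$c|\theta|\le\max_\alpha\|A_\theta(\gamma_\alpha)\|\le|\theta|/c,\qquad \max_\alpha|\eta_\tau(\gamma_\alpha)|\ge c|\tau|,$$
with maxima over the block.

Apply the law of large numbers to the quadratic forms $\|A_\theta\|_F^2$ and $|\eta_\tau|^2$. It shows that, for some fixed length and some $c>0$, a block is regular with positive probability. So for some $\delta>0$, almost surely, the first $m$ indices contain at least $\delta m$ disjoint regular blocks for all large $m$. Then
$$|\Phi_m(\theta,\tau)|\le\Big(1+\frac{4c^2|\theta|^2}{m}\Big)^{-\delta m/4}\exp\Big(-\frac{\delta c^2|\tau|^2}{2(1+4|\theta|^2/c^2)}\Big).$$
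The second factor has $\tau$-integral $O((1+|\theta|)^q)$. The first decreases in $m$, and for a large fixed $m$ it decays faster than any prescribed power of $|\theta|$. This gives an integrable bound, both jointly and at $\tau=0$.

By Fourier inversion, the conditional densities of $(E_m,Y_m)$ and of $E_m$ converge uniformly to $p_V\otimes p$ and $p_V$, almost surely. Choose $R$ with $\Pr(|E_m|>R)\le\varepsilon/2$ for all $m$, using $\mathbb E|E_m|^2=\operatorname{tr}V$. Choose a smooth compactly supported $0\le\chi_0\le1$ with $\int\chi_0p\ge1-\varepsilon/2$.

For a large fixed $m$, with probability at least $1-\varepsilon$, the conditional density of $Y_m$ given $(\gamma_\alpha)$ and $E_m$ is then at least $(1-\varepsilon/2)\chi_0p$. Rescaling this function by $\sqrt m$ gives $\kappa$. ∎

Write $\zeta_\alpha=\sigma_\alpha\zeta^\circ_\alpha$, where $\sigma_\alpha=\pm1$ and the first nonzero entry of $\zeta_\alpha^\circ$ is positive. Set $o^\circ_\alpha=o(\gamma_\alpha,\zeta_\alpha^\circ)$. The symbol $\mathbb E_\sigma$ denotes averaging over iid uniform signs with the $o_\alpha^\circ$ fixed.

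**Lemma B.2.** *Let $|N|/n\to s>0$ and $0\le\kappa\in C_c^\infty(\mathbb R^q)$.*

*(a) In $Q$-probability,*
$$\sup_x\Big|n^{q/2}\,\mathbb E_\sigma\kappa\Big(\sqrt n\,x-\sum_{\alpha\in N}\sigma_\alpha o^\circ_\alpha\Big)-p_s(x)\int\kappa\Big|\to0 .$$

*(b) There is a constant $B$ such that, with $Q$-probability tending to one, $N$ has an ordering determined by the $o_\alpha^\circ$ with the following property. For $0\le j\le|N|$, the set $N_j$ of its last $j$ elements satisfies*
$$\sup_x\mathbb E_\sigma\kappa\Big(x-\sum_{\alpha\in N_j}\sigma_\alpha o^\circ_\alpha\Big)\le B(j+1)^{-q/2}.$$

*Proof.* (a) Property (Q1) applies to even functions of $o^\circ_\alpha$. Passing to subsequences, we may assume that countably many such averages converge almost surely.

First replace $\kappa$ by a continuous integrable function whose Fourier transform $\hat\kappa$ has compact support. The first term in (a) equals
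$$(2\pi)^{-q}\int\hat\kappa(\theta/\sqrt n)\,e^{i\theta^\top x}\prod_{\alpha\in N}\cos(\theta^\top o_\alpha^\circ/\sqrt n)\,d\theta .$$
The product converges pointwise to $e^{-s|\theta|^2/2}$ by Lyapunov's theorem.

For a unit vector $\omega$, consider $r^{-2}\sin^2(r\omega^\top o)$, extended by $(\omega^\top o)^2$ at $r=0$. It is Lipschitz in $(r,\omega)$ with constant $O(1+|o|^3)$, so its empirical averages converge uniformly on compact sets. Its expectation is positive, because given $\gamma$ the variable $\omega^\top o$ is Gaussian, with nonzero variance on a set of positive probability. Hence, for large $n$,
$$n^{-1}\sum_{\alpha\in N}\sin^2(\xi^\top o_\alpha^\circ)\ge c|\xi|^2\qquad(\xi\in\operatorname{supp}\hat\kappa).$$
Since $|\cos y|\le e^{-\sin^2y/2}$, the integrand is bounded by $\|\hat\kappa\|_\infty e^{-c|\theta|^2/2}$. Dominated convergence proves (a) for such functions.

One such function is
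$$\kappa_0(y)=\prod_{i=1}^q\Big(\frac{\sin^2y_i}{y_i^2}+\frac{\cos^2y_i}{(y_i-\pi/2)^2}\Big)\ge c(1+|y|)^{-2q}.$$
For $\kappa\in C_c^\infty$, smooth truncations of $\hat\kappa$ converge in the Schwartz topology. So for each $\delta>0$ there is a Schwartz function $\kappa'$, with compactly supported transform, such that $|\kappa-\kappa'|\le\delta\kappa_0$. Apply the first case to $\kappa'$ and $\kappa_0$, and let $\delta\to0$.

(b) The support of $o$ contains a basis of $\mathbb R^q$. Choose small balls $B_1,\dots,B_q$ around its elements, such that the sets $B_i\cup(-B_i)$ are disjoint and any points $y_i\in B_i$ satisfy $\sum_i(\xi^\top y_i)^2\ge c|\xi|^2$. By (Q1), with probability tending to one, each of these sets contains at least $c'n$ of the $o_\alpha^\circ$ with $\alpha\in N$.

End the ordering with $\lfloor c'n\rfloor$ consecutive groups, each having one index from each set. For $j\ge q$, the set $N_j$ contains at least $c''j$ complete groups. On a fixed small ball around $\xi=0$, it follows that
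$$\prod_{\alpha\in N_j}|\cos(\xi^\top o^\circ_\alpha)|\le e^{-c'''j|\xi|^2}.$$
Bound $\kappa$ by a multiple of $\kappa_0(\delta\,\cdot)$, whose transform is supported in that ball for small $\delta$. Fourier inversion gives the bound $O(j^{-q/2})$. For $j<q$, use $\|\kappa\|_\infty$. ∎

The last tool is Marton's argument applied on dyadic scales, which avoids a logarithmic loss.

**Lemma B.3.** *Let $\nu$ be a probability measure on $\{\pm1\}^k$ with $k\le n$, and let $B\ge1$. Suppose that, for each $0\le j<k$, the law of the first $k-j$ signs has density at most $B(n/(j+1))^{q/2}$ with respect to the uniform law. Then $\nu$ can be coupled with the uniform law at expected Hamming distance $O_{B,q}(\sqrt n)$.*

*Proof.* Generate the signs in order, coupling each conditional law optimally with a fair sign. The fair signs are then iid. Let $I_\alpha$ be the expected relative entropy of the $\alpha$th conditional law with respect to a fair sign. By Pinsker's and Jensen's inequalities, a disagreement at $\alpha$ has probability at most $\sqrt{I_\alpha/2}$. The chain rule gives
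$$\sum_{\alpha\le k-j}I_\alpha\le\log B+\frac q2\log\frac n{j+1}.$$
For $l\ge0$, group the indices with $2^{-l-1}n<k-\alpha+1\le2^{-l}n$. This group has at most $2^{-l}n$ elements, and its entropies sum to at most $\log B+q(l+1)$. By Cauchy–Schwarz, the expected distance is at most
$$\sum_{l\ge0}\sqrt{2^{-l}n\,(\log B+q(l+1))}=O_{B,q}(\sqrt n).\qquad∎$$

## Appendix C. Proofs of the Main Theorems

**Proof organization.** We first prove the exact likelihood ratio. We then use it to construct an explicit measure that lies below $P$ and has mass close to one. Theorems 7.3 and 7.2 both follow from this measure.

### C.1 Proof of Theorem 7.1

Rescale the entries to have variance one. By Gram–Schmidt we may assume that the queries on each side of each pair are orthonormal, because a query in the span of earlier ones reveals nothing. The kernel
$$M_\rho(\hat a,\hat b)=\frac{p_{1-\rho^2}(\hat b-\rho\hat a)}{p(\hat b)}=\prod_k\frac1{\sqrt{1-\rho^2}}\exp\Big(\frac{2\rho\hat a_k\hat b_k-\rho^2\hat a_k^2-\rho^2\hat b_k^2}{2(1-\rho^2)}\Big)$$
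is symmetric in its arguments and does not depend on the choice of orthonormal bases.

Each query is determined by the past. By induction, the conditional law of the matrices given the past is their Gaussian law conditioned on the observed linear equations, with the query vectors held fixed.

Suppose that $W$ has received $r$ queries, that $\tilde W^\top$ has received $s$, and that the next query is $\tilde W^\top u$. Work in orthonormal bases extending the queries on the two sides, including $u$. The past reveals the first $r$ columns of $W$ and the first $s$ rows of $\tilde W$. The new answer is row $s+1$ of $\tilde W$.

Pairs of entries at different positions are independent. So this row has conditionally independent entries, with law $\mathcal N(\rho W_{s+1,i},1-\rho^2)$ for $i\le r$ and $\mathcal N(0,1)$ for $i>r$. The ratio of its conditional densities at $\rho$ and at $0$ is $M_\rho$ evaluated on the new row of $(\hat a,\hat b)$.

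By symmetry, a query to $W$ contributes $M_\rho$ evaluated on the new column. Each entry of $(\hat a,\hat b)$ is counted exactly once, so multiplying the ratios proves the theorem. ∎

### C.2 An Explicit Measure Below $P$

Let $|S|/n\to t<1$, and write
$$o_S=(b_S,w_S)=n^{-1/2}\sum_{\alpha\in S}o_\alpha,\qquad \bar o=(\bar b,\bar w)=n^{-1/2}\sum_{\alpha\le n}o_\alpha .$$
Define
$$\ell(o_S,\bar w)=p_{1-t}(\bar w-w_S)\,\frac{p_{1-t}(G\bar w-b_S)}{p(G\bar w)},\qquad \mathcal L(o_S)=\int\ell(o_S,\bar w)\,d\bar w .$$
Let $\mathbb E_t$ denote expectation over $o_S\sim\mathcal N(0,tI)$, which is its limit law under $Q$ by (Q4). Gaussian convolution gives $\mathbb E_t\,\ell(o_S,\bar w)=p(\bar w)$, so $\mathbb E_t\mathcal L=1$.

Fix $\varepsilon\in(0,1)$, and make the following choices in order.

1. Choose a continuous compactly supported $\chi(o_S,\bar w)\in[0,1]$ such that $\mathcal L_\chi=\int\chi\ell\,d\bar w$ satisfies $\mathbb E_t\mathcal L_\chi\ge1-\varepsilon$. The function $\mathcal L_\chi$ is bounded and continuous.
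2. Take $m$ and $\kappa$ from Lemma B.1 with tolerance $\varepsilon'=\varepsilon/(1+\sup\mathcal L_\chi)$.
3. Let $H$ be any set of $m$ indices outside $S$. Put $N=[n]\setminus(S\cup H)$, $\mathcal O=\mathcal O_{S,H}$ and $\sigma=(\sigma_\alpha)_{\alpha\in N}$.

**Proposition C.1.** *With these choices,*
$$\limsup_n\big\|P(d\mathcal O,d\bar w)-\chi\ell\;Q(d\mathcal O)\,d\bar w\big\|\le5\varepsilon .$$

*Proof.* **Step 1: the conditional law under $Q$.** By (Q2), on $\mathcal E$ the density of $Q$ with respect to the iid Gaussian law is a function of $\mathcal O$. So the two laws have the same conditional distribution given $\mathcal O$ there.

Under the iid law, $\mathcal O$ reveals the slices in $H$ only through $(\gamma_\alpha)_{\alpha\in H}$ and $\sum_He_\alpha$. Thus, given $\mathcal O$, the signs $\sigma$ are uniform and independent of $\sum_Ho_\alpha$. The latter has the conditional law considered in Lemma B.1.

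Let $C=\bigoplus_W\Lambda_W\otimes\Gamma_W$, which tends to $I$ in $Q$-probability. Let $\mathcal G$ be the $\mathcal O$-measurable event on which:

- $\mathcal E$ holds and $\|C-I\|\le\frac12$;
- the conditional law of $\sum_Ho_\alpha$ dominates $\kappa(y)\,dy$;
- the conclusion of Lemma B.2(b) holds.

By (Q3) and the two lemmas, $\liminf Q(\mathcal G)\ge1-\varepsilon'$. Set
$$F_\sigma(\bar o)=\mathbf 1_{\mathcal G}\,n^{q/2}\,\kappa\Big(\sqrt n(\bar o-o_S)-\sum_{\alpha\in N}\sigma_\alpha o^\circ_\alpha\Big).$$
Changing variables from $\sum_Ho_\alpha$ to $\bar o$ gives
$$Q(d\mathcal O,d\sigma,d\bar o)\ \ge\ Q(d\mathcal O)\,\mathrm{Unif}(d\sigma)\,F_\sigma(\bar o)\,d\bar o. \tag{6}$$

**Step 2: passing to $P$.** On $\mathcal E$, the variables of Theorem 7.1 can be taken to be $\hat b=C^{-1/2}\bar b$ and $\hat a=C^{-1/2}(T\bar b+T'\bar w)$, by (5). Hence
$$\frac{dP^\rho}{dQ}=\frac{p_{(1-\rho^2)C}\big((I-\rho T)\bar b-\rho T'\bar w\big)}{p_C(\bar b)} .$$
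Multiply (6) by this ratio and integrate out $\bar b$. Since $\det(I-\rho T)=1$, we obtain
$$P^\rho(d\mathcal O,d\sigma,d\bar w)\ \ge\ Q(d\mathcal O)\,\mathrm{Unif}(d\sigma)\,\mathbb E_\xi\Big[\frac{F_\sigma(b_\rho,\bar w)}{p_C(b_\rho)}\Big]d\bar w,$$
where $\xi\sim\mathcal N(0,C)$ and $b_\rho=(I-\rho T)^{-1}\big(\rho T'\bar w+\sqrt{1-\rho^2}\,\xi\big)$.

Now let $\rho\uparrow1$ **with $n$ fixed**. Encode $(\mathcal O,\sigma)$ as the forward pass, $D$ and $(\zeta_\alpha)_{\alpha\notin H}$. Realize $\tilde W=\rho W+\sqrt{1-\rho^2}\,W'$ with $W'$ an independent copy. The forward pass does not depend on $\rho$, and the backward vectors are polynomial in the matrices $\tilde W$. So the left side converges weakly to the corresponding law under $P$.

On the right side, $b_\rho\to G\bar w$ and $F_\sigma$ is continuous. Testing against nonnegative bounded continuous functions and applying Fatou's lemma gives
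$$P(d\mathcal O,d\sigma,d\bar w)\ \ge\ \mu^P:=Q(d\mathcal O)\,\mathrm{Unif}(d\sigma)\,\chi(o_S,\bar w)\,\frac{F_\sigma(G\bar w,\bar w)}{p_C(G\bar w)}\,d\bar w. \tag{7}$$

**Step 3: averaging over the signs.** By Lemma B.2(a) and $C\to I$, the $(\mathcal O,\bar w)$-marginal of $\mu^P$ has density
$$\mathbf 1_{\mathcal G}\,\chi\,\Big(\ell\int\kappa+o_Q(1)\Big)$$
with respect to $Q(d\mathcal O)\,d\bar w$, uniformly on the support of $\chi$. There, and on $\mathcal G$, the error is also bounded, by Lemma B.2(b) with $j=|N|$. So its contribution to the total mass tends to zero. This marginal is therefore within
$$2\varepsilon'\sup\mathcal L_\chi+o(1)\le2\varepsilon+o(1) \tag{8}$$
of $\chi\ell\,Q(d\mathcal O)\,d\bar w$.

The latter measure has mass $\mathbb E_Q\mathcal L_\chi(o_S)\ge1-\varepsilon-o(1)$. Hence $\mu^P$ has mass at least $1-3\varepsilon-o(1)$. Since it lies below a probability measure, it is within $3\varepsilon+o(1)$ of that measure. Adding (8) finishes the proof. ∎

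### C.3 Proof of Theorem 7.3

The hidden set in the theorem eventually contains $m$ indices. Apply Proposition C.1 with those indices hidden, then integrate out $\bar w$ and the extra observations. This does not increase the norm. Since $o_S$ is still observed, the observation in the theorem satisfies
$$\limsup_n\big\|P(d\mathcal O)-\mathcal L_\chi(o_S)\,Q(d\mathcal O)\big\|\le5\varepsilon. \tag{9}$$
By (Q4), $\mathbb E_Q|\mathcal L_\chi-1|\to\mathbb E_t|\mathcal L_\chi-1|$. Also $\mathbb E_t|\mathcal L-\mathcal L_\chi|\le\varepsilon$. Letting $\varepsilon\to0$ shows that the total variation distance converges to $\frac12\mathbb E_t|\mathcal L-1|$.

For $t=0$ this is $0$, because $\mathcal L(0)=1$. For $t>0$, the density $p_t(o_S)\,\ell(o_S,\bar w)$ describes the following sampling scheme:
$$w_S\sim\mathcal N(0,tI),\qquad \bar w\mid w_S\sim\mathcal N(w_S,(1-t)I),\qquad b_S\mid w_S,\bar w\sim\mathcal N(tG\bar w,\,t(1-t)I).$$
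So under the law $\mathcal L\cdot\mathcal N(0,tI)$, the vector $(w_S,b_S)/\sqrt t$ is centered Gaussian with covariance
$$\begin{pmatrix}I&tG^\top\\ tG&(1-t)I+t\Omega\end{pmatrix}. \tag{10}$$
A singular value decomposition of $G$ gives the formula for $\Delta(t)$. Independent standard coordinates common to both laws do not affect the distance.

Each $2\times2$ block has determinant $(1-t)(1+t\lambda_k)$, and has $1-t$ as an eigenvalue. Hence $0<\Delta(t)<1$ for $0<t<1$, and $\Delta(t)\to1$ as $t\to1$.

If $|S|/n\to1$, keep a subset of $S$ of size $\lfloor tn\rfloor$ and hide all other backward slices. The original distance has lower limit at least $\Delta(t)$ for every $t<1$, so it tends to $1$. ∎

### C.4 Proof of Theorem 7.2

**The coupling.** Use §C.2 with $S=\emptyset$ and $H=\{1,\dots,m\}$. Then $\ell=p(\bar w)$. We couple both executions to the reference law
$$\Pi=Q(d\mathcal O)\,p(\bar w)\,d\bar w\;\mathrm{Unif}(d\sigma).$$

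Formula (7) gives a measure $\mu^P$ below the $P$-law of $(\mathcal O,\bar w,\sigma)$. To get a measure $\mu^Q$ below the $Q$-law, multiply the right side of (6) by $\chi$, and integrate $\bar b$ over a ball of standard Gaussian mass at least $1-\varepsilon$. Write either measure as
$$Q(d\mathcal O)\,p(\bar w)\,d\bar w\;h(\mathcal O,\bar w)\,\nu_{\mathcal O,\bar w}(d\sigma),$$
where $\nu_{\mathcal O,\bar w}$ is a probability measure. Step 3 applies to both and gives $\mathbb E_\Pi|h-1|\le4\varepsilon+o(1)$.

On $\mathcal G$ and the support of $\chi$, the factors $1/p(\bar w)$ and $1/p_C(G\bar w)$ are bounded. So wherever $h\ge\frac12$, Lemma B.2(b) shows that $\nu_{\mathcal O,\bar w}$ satisfies the hypothesis of Lemma B.3, with a constant independent of $n$. There we couple $\nu_{\mathcal O,\bar w}$ to uniform signs at expected Hamming distance $O_\varepsilon(\sqrt n)$, keeping $(\mathcal O,\bar w)$ fixed.

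Use this coupling with weight $\min(h,1)\mathbf 1_{h\ge1/2}$. Its two marginals lie below the law of the execution and below $\Pi$. The weight is at least $1-2|h-1|$, so the total mass is $1-O(\varepsilon)-o(1)$. Couple the remaining mass arbitrarily.

Glue the two couplings along $\Pi$, and extend them to all the vectors using conditional laws. By Markov's inequality, with probability at least
$$1-O(\varepsilon)-O_\varepsilon(\sqrt n/k_n)-o(1),$$
the two executions have the same $(\mathcal O,\bar w)$ and their signs differ in at most $k_n$ places.

This event gives item 1, and it gives item 3 once $m_n\ge m$. For item 2, the identities (1) imply $\sum_\alpha u_\alpha=\sum_\alpha u^*_\alpha$ in the true execution. By §A.2, the last sum is a fixed linear function of $\sqrt n\,\bar w$, so it equals $\sum_\alpha\tilde u^*_\alpha$. Since $\varepsilon$ is arbitrary, a diagonal choice gives couplings that succeed with probability tending to one.

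**The converse.** Suppose that couplings as in the statement exist, and that $k_n\le A\sqrt n$ along a subsequence. Take $|S|=\lfloor n/2\rfloor$ and $H=[n]\setminus S$. By (9) and (10), under $P$ the vector $o_S$ converges to a centered Gaussian with some covariance $\Sigma\ne\frac12I$. Choose $\beta_0$ with $\beta_0^\top(\Sigma-\frac12I)\beta_0\ne0$.

Let $\psi$ be $\beta_0^\top o$ clipped to $[-R,R]$, and put $\beta=\mathbb E\,\psi o$. Since $\beta\to\beta_0$ as $R\to\infty$, we can fix $R$ with $\beta^\top(\Sigma-\frac12I)\beta\ne0$. Set $\psi_S=n^{-1/2}\sum_S\psi_\alpha$.

The function $\psi$ is odd in $\zeta$. By (Q4), under $Q$ the residual $\psi_S-\beta^\top o_S$ converges jointly with $o_S$ to an independent centered Gaussian. By (9), passing to $P$ reweights this joint limit by $\mathcal L(o_S)$. That changes neither the law of the residual nor its independence. So $\psi_S$ has centered Gaussian limits under $P$ and $Q$, and their variances differ by $\beta^\top(\Sigma-\frac12I)\beta\ne0$.

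Under the assumed couplings, however, $|\psi_S-\tilde\psi_S|\le2RA$ with probability tending to one along the subsequence. A weak limit would couple two centered Gaussians of different variances at bounded distance. Their tail probabilities rule this out. Hence $k_n/\sqrt n\to\infty$. ∎
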